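\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{\bf A patient-independent chemoradiotherapy regimen for branching models of multi-site metastasis and its logarithmic cost in dose}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best chemoradiotherapy (CRT) schedule against metastasis depends on the growth and drug sensitivity of lesions that are too small to observe. This work determines how much additional dose can replace that information. We consider linear-quadratic cell-kill with radio-sensitization in the primary tumor and Poisson seeding of any number of sites, without re-oxygenation or drug carry-over. Lesions may have arbitrary random genealogies and concave dose-response curves, provided that cells are killed independently and drug sensitivity never increases along a lineage. From the toxicity limits alone we construct one regimen, with tapering radiation fractions and a drug dose that halves whenever the elapsed time doubles. If the primary tumor does not grow under this regimen during the $N$-day planning horizon, then at every site the regimen prevents metastasis at least as well as the best feasible regimen designed with full knowledge of the patient. The same holds for the overall probability of cure when the primary tumor is a branching process that seeds in proportion to its size. The regimen respects the daily limits but exceeds the cumulative ones. If the drug budget amounts to $L$ full daily doses, it uses less than $2+\log_2(N/L)$ budgets over $2N-1$ days. We prove that every schedule with this guarantee needs at least $1+\lfloor\log_2(N/L)\rfloor$ budgets, and that a single, completely known multi-site disease can already force a logarithmic factor. The radiation component is exactly the least toxic one that keeps every primary tumor, on every day, as small as any feasible schedule does. For a published cervical cancer case its excess biologically effective dose is at most $33\%$.
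\end{abstract}

\section{Introduction}

Metastases account for most deaths from cancer \cite{gupta}. They begin as cells that leave the primary tumor and settle in another organ, and this seeding continues while the primary tumor is being irradiated. Radiation acts on the source, whereas a systemic drug also reaches the new colonies. The timing of the drug therefore involves a conflict. An early dose misses the colonies that have not yet been founded, and a late dose meets colonies that may already be too large to eradicate. The right compromise differs between organs and between patients.

A large literature treats the timing of therapy as an optimization problem. For radiotherapy alone, the linear-quadratic (LQ) model favors few large fractions or many small ones according to the tumor $[\alpha/\beta]$ ratio \cite{mizuta}, and the answer changes further when repopulation \cite{bortfeld} or metastatic risk \cite{brl} is included. Salari et al.\ \cite{salari} added a drug with additive and radio-sensitizing effects. Beil and Wein \cite{beil} ranked sequences of surgery, radiation and chemotherapy by the probability of cure. Benzekry and Hahnfeldt \cite{benzekry} compared maximum-dose and low-dose continuous schedules by simulation in a metastatic model.

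Our starting point is the work of Badri, Salari, Watanabe and Leder \cite{bswl}, who minimized the expected number of metastatic cells at several sites over CRT regimens. For a purely additive drug they proved that the drug belongs at the start of treatment if all sites are sufficiently insensitive to it, and at the end if all sites are sufficiently sensitive. In other cases their dynamic program produced split courses. Three questions remain after that work.

First, the optimal regimen can move from one end of the horizon to the other as the drug sensitivity of the metastases changes, and \cite{bswl} points out that reliable data on this sensitivity are lacking. What should be prescribed when it is unknown? Robust approaches to fractionation \cite{bwl} and to drug dosing \cite{gunnarsson} work with a specified range or distribution of parameters within one model. They do not guarantee that each patient does as well as under his or her own optimal schedule.

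Second, the expected number of cells is only a surrogate for cure. Schedules with equal expected burden can have cure probabilities that differ by orders of magnitude \cite[Section 10.5]{celani}. A full treatment of cure also needs a stochastic primary tumor, which \cite{bswl} proposes as future work.

Third, different sites call for different schedules. How much more drug does it take to serve all of them at once?

In this work we answer the three questions with one explicit regimen, computed from the toxicity limits alone. Theorem \ref{main} shows that it is at least as good as every feasible regimen, patient by patient and site by site. Apart from the model of Section \ref{model}, the statements about cure require that the primary tumor does not grow under this regimen during the planning horizon, and for a stochastic primary tumor that seeding is proportional to size. The guarantee is paid for with a larger cumulative dose and a longer course of drug. Theorem \ref{lower} shows that the additional dose is unavoidable. If the horizon is $N$ days and the drug budget is $L$ full daily doses, the least number of budgets that suffices lies between $1+\lfloor\log_2(N/L)\rfloor$ and $2+\log_2(N/L)$, whatever the number of sites.

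Several ideas are borrowed from other fields. Giving an uninformed strategy more resources than its informed competitor goes back to Sleator and Tarjan \cite{sleator}. Universal schedules with logarithmic overhead are known for restarting randomized algorithms \cite{luby}, and our radiation schedule is an instance of simultaneous optimization by majorization \cite{goel}. Our main step, Lemma \ref{maximal}, is a nonlinear version of the one-sided maximal inequality of Hardy and Littlewood \cite{hl} and Riesz \cite{riesz}. We are not aware of an earlier guarantee of this kind in cancer treatment scheduling.

Section \ref{model} describes the model. Section \ref{results} constructs the regimen and states the results, Section \ref{numerical} evaluates it for a cervical cancer case, and Section \ref{conclusion} discusses limitations. All proofs are given in the appendices.

\section{Mathematical model of treatment and metastatic spread}\label{model}

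A regimen $(d,c)$ gives a radiation dose $d_t\ge0$ and a drug dose $c_t\ge0$ on day $t=1,2,\dots$. We follow the daily discretization of \cite{bswl} and allow more general tumor dynamics.

\subsection{Modeling the primary tumor}

The log cell-kill on day $t$ is
\[
\kappa_t=\alpha d_t+\beta d_t^2+\theta c_t+\psi d_tc_t,\qquad \alpha,\beta,\theta,\psi\ge0,
\]
where $\theta$ measures additivity and $\psi$ radio-sensitization. Let $X_t$ be the tumor size just before treatment on day $t$, with $X_1$ given. Repopulation is described by arbitrary factors $r_t\ge0$ that do not depend on the regimen. In \cite{bswl}, $r_t$ is $1$ before a kick-off time and constant afterwards. The value $r_t=0$ represents removal of the tumor.

A \emph{deterministic} primary tumor satisfies $X_{t+1}=r_te^{-\kappa_t}X_t$. In a \emph{stochastic} primary tumor, each cell survives day $t$ with probability $e^{-\kappa_t}$, and each survivor is replaced by a random number of cells with mean $r_t$. Cells act independently, and the offspring law may depend on $t$ but not on the regimen.

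\subsection{Modeling metastatic lesions}

Given the primary tumor, the numbers of lesions founded at sites $i=1,\dots,n$ on days $t\ge1$ are independent Poisson variables with means $\nu p_iX_t^\xi$, where $0<\xi\le1$. Lesions evolve independently, and one founded on day $t$ is first exposed to $c_t$. Site $i$ has a dose-response curve $h_i:[0,\infty)\to[0,\infty)$ that is concave and non-decreasing, with $h_i(0)=0$. The lesion thus receives the exposure $k_s=h_i(c_{t+s-1})$ on its $s$th day. It is \emph{established} if it never dies out. We write $Q_i(k)$ for the probability of this event and set
\[
q_{i,t}(c)=Q_i\big(h_i(c_t),h_i(c_{t+1}),\dots\big).
\]
The lesions at a site may be of either of two kinds.

\emph{Birth--death lesions} start from one cell and have birth rate $u$ and, during the $s$th day, death rate $v+k_s$, where $\mu=u-v>0$. With $h(c)=\omega c$ these are the lesions of \cite{bswl}, with the drug acting on the death rate. For summable $k$, Kendall's formula \cite{kendall} gives
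\begin{equation}\label{kendall}
\frac1{Q(k)}=u\int_0^\infty e^{K(x)-\mu x}\,dx,
\end{equation}
where $K$ is the piecewise linear function with $K(s)=k_1+\dots+k_s$ at integers $s\ge0$.

\emph{General lesions} are described by their genealogy in the absence of treatment. This is a random rooted forest with finite levels, whose level $s\ge1$ consists of the cells present at the $s$th dose. Each cell $v$ has a sensitivity $\omega_v\ge0$, and \emph{no cell is more sensitive than its parent}. The joint law of the forest and the sensitivities depends on the site and is otherwise arbitrary. Given the forest, each cell $v$ at level $s$ is hit independently with probability $1-e^{-\omega_vk_s}$, and a hit removes the cell and its descendants. This covers non-Markovian cell cycles, acquired resistance, and secondary spread to less sensitive compartments.

The patient may also carry finitely many independent lesions at diagnosis. Each is of one of these kinds, has its own law and dose-response curve, and is first exposed on day~1.

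For a deterministic primary tumor, the number of established lesions founded at site $i$ up to day $H\le\infty$ is Poisson with mean
\[
\Lambda_i(H)=\nu p_i\sum_{t\le H}X_t^\xi\,q_{i,t}(c).
\]
For birth--death lesions with $h_i(c)=\omega_ic$, the objective of \cite{bswl}, summed by days, is
\[
R(T)=\nu\sum_{i=1}^np_i\sum_{t=1}^TX_t^\xi\exp\Big(\mu_i(T-t)-\omega_i\sum_{s=t}^Tc_s\Big).
\]
For a stochastic primary tumor, \emph{cure} means that the primary tumor dies out and no lesion is established.

\subsection{Modeling toxicity limits}

A regimen is \emph{feasible} if it gives no treatment after day $N$ and
\begin{equation}\label{feasible}
d_t\le d_{\max},\qquad \sum_t\Big(d_t+\frac{d_t^2}{\rho_j}\Big)\le B_j\quad(j=1,\dots,M),\qquad c_t\le c_{\max},\qquad\sum_tc_t\le C.
\end{equation}
All the limits are positive. The second condition bounds the biologically effective dose (BED) in $M$ organs at risk. In the notation of \cite{bswl}, $\rho_j=[\alpha/\beta]_j/\gamma_j$ and $B_j=\mathrm{BED}_j/\gamma_j$, where $\gamma_j$ is the sparing factor. We assume that $C=Lc_{\max}$ for an integer $1\le L\le N$, which can be arranged by rounding $C$ up. We omit the tumor-control constraint of \cite{bswl}, since doing so only enlarges the set of competing regimens.

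\section{Universal regimen and its cost}\label{results}

For two sequences, write $x\preceq y$ if $x_1+\dots+x_s\le y_1+\dots+y_s$ for every $s$.

\subsection{Constructing the regimen}

For real $t>0$, let $\delta_j(t)$ be the positive root of $\delta+\delta^2/\rho_j=B_j/t$. Then
\[
\delta(t)=\min\{d_{\max},\delta_1(t),\dots,\delta_M(t)\}
\]
is the largest fraction that can be repeated $t$ times. Put $D(t)=t\delta(t)$ and $D(0)=0$. For the drug, put
\[
\bar c_t=\begin{cases}c_{\max},&1\le t<2L,\\ 2^{-j}c_{\max},&2^jL\le t<2^{j+1}L,\quad j\ge1.\end{cases}
\]
The \emph{tapered regimen} is
\begin{equation}\label{taper}
\hat d_t=D(t)-D(t-1)\quad(1\le t\le N),\qquad \hat c_t=\bar c_t\quad(1\le t\le2N-1),
\end{equation}
with zero doses on all other days. A hat marks any quantity evaluated under this regimen. We begin with its toxicity and its effect on the primary tumor.

\begin{lemma}\label{cost}
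The sequences $\hat d$ and $\hat c$ are non-increasing, respect the daily limits, and satisfy
\begin{align}
\sum_t\hat c_t&\le\Big(2-\frac1L+\log_2\frac NL\Big)C,\label{drugcost}\\
\sum_t\Big(\hat d_t+\frac{\hat d_t^2}{\rho_j}\Big)&\le\Big(1+\frac12\ln\frac{\rho_j+2d_{\max}}{\rho_j+2\delta(N)}\Big)B_j,\qquad j=1,\dots,M.\label{radcost}
\end{align}
Moreover, $\kappa\preceq\hat\kappa$ for every feasible regimen and all $\alpha,\beta,\theta,\psi\ge0$.
\end{lemma}

See Appendix \ref{pcost}. The factor in \eqref{radcost} stays bounded as $N$ grows.

\subsection{Comparing the regimen with all feasible regimens}

For a lesion that already exists, earlier exposure is always better.

\begin{lemma}\label{early}
For both kinds of lesion, and summable non-negative $k$ and $k'$, the relation $k\preceq k'$ implies $Q(k')\le Q(k)$.
\end{lemma}

The proof, in Appendix \ref{pearly}, is a concavity argument of a type familiar from percolation on trees (compare \cite{pp}). Lemma \ref{early} does not rank whole schedules, because a competitor can save its drug for lesions founded late, when the tapered dose is small. The next result limits the number of founding days on which a competitor can be ahead.

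\begin{lemma}\label{maximal}
Let $c$ be a feasible drug schedule, $h$ a dose-response curve, and $\tau\ge1$ an integer. There are at most $\tau-1$ days $t$ such that
\begin{equation}\label{exceptional}
\sum_{l=0}^{s-1}h(c_{t+l})>\sum_{l=0}^{s-1}h(\hat c_{\tau+l})\qquad\text{for some }s\ge1.
\end{equation}
\end{lemma}

See Appendix \ref{pmaximal}. Together, the two lemmas say that the competitor's $\tau$th best-protected day of seeding is protected no better than day $\tau$ is by the taper. A shrinking tumor seeds most heavily on the earliest days, which are the days that the taper protects best. This leads to our main result.

\begin{theorem}\label{main}
Consider any patient described by Section \ref{model} and any feasible regimen $(d,c)$.
\begin{enumerate}
\item[(a)] $\hat X_t\le X_t$ for all $t$. For a stochastic primary tumor this holds for the means.
\item[(b)] In the setting in which $R(T)$ is defined, $\hat R(T)\le R(T)$ for all $T\ge2N$.
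\end{enumerate}
Suppose in addition that the primary tumor (its mean, if stochastic) does not grow under the tapered regimen during the planning horizon:
\begin{equation}\label{shrink}
r_te^{-\hat\kappa_t}\le1,\qquad 1\le t<N.
\end{equation}
\begin{enumerate}
\item[(c)] For a deterministic primary tumor, $\hat\Lambda_i(H)\le\Lambda_i(H)$ for every site $i$ and every $H\le\infty$. No lesion present at diagnosis is more likely to be established under $(\hat d,\hat c)$ than under $(d,c)$. Hence the probability that no lesion is established is at least as large under $(\hat d,\hat c)$.
\item[(d)] For a stochastic primary tumor with $\xi=1$, the probability of cure is at least as large under $(\hat d,\hat c)$ as under $(d,c)$.
\end{enumerate}
\end{theorem}

Appendix \ref{pmain} contains the proof.

\begin{remark}
The competing regimen may be chosen with full knowledge of the patient, and in (c) it may be chosen separately for each site. Condition \eqref{shrink} places no restriction on growth under the competing regimen, or on regrowth after day $N$.
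\end{remark}

\begin{remark}
The tapered regimen is not itself feasible in general. If the cumulative limits cannot be exceeded, one can build it from smaller $B_j$ and $L$ for which the right-hand sides of \eqref{drugcost} and \eqref{radcost} are tolerable. It then does as well as every regimen that obeys the smaller limits.
\end{remark}

\subsection{Lower bounds on the additional dose}

Call a drug schedule $c'$ \emph{universal} for a class of sites if
\begin{equation}\label{universal}
\sum_{t=1}^\tau q_t(c')\le\sum_{t=1}^\tau q_t(c)
\end{equation}
for every site in the class, every feasible $c$, and every $\tau\le N$. We impose no daily limit and no horizon on $c'$. Inequality \eqref{universal} is what Theorem \ref{main}(c) or (d) asserts for a primary tumor that does not respond to treatment, keeps a constant size, and is removed after day $\tau$. The drug schedule of any regimen with either guarantee is therefore universal for all sites.

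\begin{theorem}\label{lower}
\begin{enumerate}
\item[(a)] A schedule that is universal for all sites has total dose at least $(1+\lfloor\log_2(N/L)\rfloor)\,C$.
\item[(b)] A schedule that is universal just for birth--death lesions with linear dose-response has total dose at least $\lfloor\log_2((N+1)/L)\rfloor\,C$.
\item[(c)] For every $\varepsilon>0$ there is one patient, with $N-L+1$ sites of the kind in (b), for whom the following holds. The primary tumor is deterministic, does not respond to the drug, and shrinks geometrically under a fixed radiation schedule until its removal after day $N$. For each site, some feasible drug schedule keeps that site free of established lesions with probability at least $1-\varepsilon$. Every drug schedule of total dose at most $C\ln((N+1)/L)$ keeps all sites free with probability at most $\varepsilon$.
\item[(d)] Any regimen for which Theorem \ref{main}(a) holds, for all patients and all feasible competitors, delivers at least as much BED as $\hat d$ to every organ at risk.
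\end{enumerate}
\end{theorem}

Appendix \ref{plower} contains the proof.

\begin{remark}
By \eqref{drugcost} and part (a), the taper is within two budgets of the least possible total dose. If $L=1$ and $N$ is a power of two, it is exactly optimal, with total dose $(1+\log_2N)C$. Part (b) shows that the generality of our lesion model costs only an additive constant. Part (c) shows that perfect measurements would not remove the logarithm, which can be caused by differences between the sites of one patient.
\end{remark}

Finally, the shape of the taper is largely forced, and neither monotonicity assumption can be dropped.

\begin{proposition}\label{shape}
\begin{enumerate}
\item[(a)] A schedule $c'$ that is universal for all sites satisfies $c'_t\ge\min\{c_{\max},C/t\}>\hat c_t/2$ for all $t\le N$.
\item[(b)] Suppose that \eqref{shrink} is dropped, or that cells may be more sensitive than their parents. Then a regimen with the guarantee of Theorem \ref{main}(c) must give at least $c_{\max}$ on each of the first $N$ days, and hence at least $N/L$ budgets.
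\end{enumerate}
\end{proposition}

See Appendix \ref{pshape}. By (a), a schedule with a drug-free day in the planning horizon is not universal for all sites, however large its total dose. A constant schedule is universal only at the full daily dose.

\section{Numerical illustration}\label{numerical}

We evaluate \eqref{taper} for the cervical cancer case of \cite{bswl}, counting treatment days as consecutive. There $N=25$, $d_{\max}=5$ Gy, and the BED limits are those reached by $25$ fractions of $1.8$ Gy. The values of $\rho_j$ are $3.31$ Gy for the bladder, $10.78$ Gy for the rectum and $23.36$ Gy for the small intestine. The tapered fractions are approximately
\[
5,\ 5,\ 5,\ 5,\ 5,\ 3.5,\ 1.7,\ 1.5,\ \dots,\ 0.48\ \text{Gy},
\]
and they sum to the standard $45$ Gy. By \eqref{radcost}, the BED limits of the three organs are exceeded by at most $33\%$, $19\%$ and $11\%$. With $\alpha=0.43$ Gy$^{-1}$, the daily log cell-kill is always above $0.2$, while a doubling time of $4.5$ days gives $\ln r_t<0.16$. Condition \eqref{shrink} therefore holds.

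The drug limits in that case give $L=8$. Table \ref{tab} lists total doses for three horizons. For $N=25$ the taper saves nothing over giving the full dose every day, which is trivially universal. Its advantage appears when the period in which the drug might be needed is long compared with one course.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$N$ & Lower bound, Theorem \ref{lower}(a) & Taper & Full dose for $N$ days\\ \hline
25 & 2 & 3.44 & 3.13\\
64 & 4 & 4.88 & 8\\
256 & 6 & 6.88 & 32\\ \hline
\end{tabular}
\caption{Total drug dose in units of $C$, for $L=8$.}\label{tab}
\end{table}

\section{Conclusion}\label{conclusion}

Optimal CRT regimens for metastatic disease depend on parameters that can rarely be measured. Under the assumptions of Theorem \ref{main}, we have shown that complete knowledge of the metastases is worth a factor of $\log_2(N/L)+O(1)$ in total drug dose, and no more. One tapered regimen attains this factor for any number of sites, any lesion genealogy with non-increasing sensitivity, and any concave dose-response curve. Its form, a full-dose induction followed by continuous dosing at lower levels, resembles the ``chemo-switch'' regimen studied in mice by Pietras and Hanahan \cite{pietras}. Here that form arises from continued seeding alone, with no anti-angiogenic mechanism.

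These are statements about a model, and they are not a recommendation to exceed clinical tolerance. Drug toxicity is measured only by daily and cumulative dose, and the drug does not carry over between days. Radio-sensitivity is constant, so the re-oxygenation model of \cite{bswl} is not covered. Surviving cells do not grow faster when their neighbors are killed. Dormant cells that later regain sensitivity are excluded, and Proposition \ref{shape}(b) shows that they can raise the cost from logarithmic to linear. We do not know whether Theorem \ref{main}(d) extends to $\xi<1$, or how an unknown pharmacokinetic profile changes the cost.

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

We repeatedly use the following consequence of summation by parts:
\begin{equation}\label{abel}
x\preceq y\ \text{ and }\ w_1\ge\dots\ge w_s\ge0\quad\Longrightarrow\quad\sum_{t=1}^sw_tx_t\le\sum_{t=1}^sw_ty_t.
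\end{equation}

\subsection{Proof of Lemma \ref{cost}}\label{pcost}

\begin{proof}
\emph{Drug dose.} The sequence $\bar c$ is non-increasing, and its definition gives
\begin{equation}\label{halving}
\bar c_{2t}+\bar c_{2t+1}\ge\bar c_t\quad(t\ge1),\qquad\text{with equality for }t\ge L.
\end{equation}
By induction from $t=L$,
\begin{equation}\label{window}
\bar c_t+\dots+\bar c_{2t-1}=C\qquad(t\ge L).
\end{equation}
Write $N=2^jL(1+x)$ with an integer $j\ge0$ and $0\le x<1$. Days $1,\dots,L-1$ receive $(1-1/L)C$, days $L,\dots,N-1$ receive $(j+x)C$, and days $N,\dots,2N-1$ receive $C$. Since $x\le\log_2(1+x)$, we obtain \eqref{drugcost}.

\emph{Radiation dose.} Fix an organ $j$ and abbreviate $\rho=\rho_j$, $B=B_j$, $z=\delta_j(t)$. Then
\begin{equation}\label{param}
t=\frac{B\rho}{z(\rho+z)},\qquad t\delta_j(t)=\frac{B\rho}{\rho+z},\qquad\frac{d}{dt}\big(t\delta_j(t)\big)=\frac{z^2}{\rho+2z}.
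\end{equation}
The derivative is positive and decreases with $t$. Hence $D_j(t)=t\min\{d_{\max},\delta_j(t)\}$ and $D=\min_jD_j$ are increasing and concave, and they vanish at $0$. So $\hat d$ is non-negative and non-increasing, with $\hat d_1\le d_{\max}$.

If $y\ge0$ and $\hat d\preceq y$, then \eqref{abel} and the Cauchy--Schwarz inequality give $\sum\hat d_t^2\le\sum\hat d_ty_t\le(\sum\hat d_t^2)^{1/2}(\sum y_t^2)^{1/2}$. Thus
\begin{equation}\label{bedorder}
\hat d\preceq y\quad\Longrightarrow\quad\sum_t(\hat d_t+\hat d_t^2/\rho)\le\sum_t(y_t+y_t^2/\rho).
\end{equation}
Take $y_t=D_j(t)-D_j(t-1)$ for $t\le N$ and $y_t=0$ afterwards. By Jensen's inequality, the right-hand side is at most $\int_0^N(D_j'+(D_j')^2/\rho)\,dt$. The range on which $\delta_j(t)\ge d_{\max}$ contributes at most $B$. If $\delta_j(N)<d_{\max}$, then by \eqref{param} the remaining range contributes
\[
\int_{\delta_j(N)}^{d_{\max}}\Big(1+\frac{z^2}{\rho(\rho+2z)}\Big)\frac{B\rho}{(\rho+z)^2}\,dz=\int_{\delta_j(N)}^{d_{\max}}\frac{B\,dz}{\rho+2z}.
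\]
Since $\delta(N)\le\min\{d_{\max},\delta_j(N)\}$, this proves \eqref{radcost}.

\emph{Cell-kill.} Let $(d,c)$ be feasible, and let $d^\downarrow$ and $c^\downarrow$ be the non-increasing rearrangements. By convexity of the constraints \eqref{feasible}, the average of any $s\le N$ radiation doses is at most $\delta(s)$, so $d^\downarrow\preceq\hat d$. Any $s$ drug doses sum to at most $\min\{s,L\}c_{\max}$, so $c^\downarrow\preceq\hat c$. This settles the linear terms of $\kappa$. The rearrangement inequality and two uses of \eqref{abel} give
\[
\sum_{t\le s}d_tc_t\le\sum_{t\le s}d^\downarrow_tc^\downarrow_t\le\sum_{t\le s}\hat d_tc^\downarrow_t\le\sum_{t\le s}\hat d_t\hat c_t.
\]
The same argument with $d$ in place of $c$ handles the quadratic term. Hence $\kappa\preceq\hat\kappa$.
\end{proof}

\subsection{Proof of Lemma \ref{early}}\label{pearly}

\begin{proof}
For birth--death lesions the claim follows from \eqref{kendall}. For a general lesion, condition on the forest and the sensitivities. Let $Q^{(\ell)}(k)$ be the probability that some cell at level $\ell$ is not removed. The levels are finite, so $Q^{(\ell)}\downarrow Q$, and it suffices to treat $Q^{(\ell)}$.

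We can pass from $(k_1,\dots,k_\ell)$ to $(k'_1,\dots,k'_\ell)$ through non-negative vectors as follows. First raise $k_\ell$ until the totals agree, which cannot increase $Q^{(\ell)}$. Then, for $s=\ell-1,\dots,1$, move exposure from level $s+1$ to level $s$ until the $s$th partial sums agree.

Consider one such move, of size $\epsilon$. Call a cell \emph{good} if it starts a descending path to level $\ell$ on which no cell, itself included, is hit. Let $v$ be at level $s$, and for each child $w$ let $z_w$ be the probability that $w$ is good after the move. The probabilities that $v$ is good before and after the move are, respectively,
\[
e^{-\omega_vk_s}\Big(1-\prod_w(1-e^{-\omega_w\epsilon}z_w)\Big)\qquad\text{and}\qquad e^{-\omega_vk_s}\,a\,\phi(1),
\]
where $k_s$ is the exposure before the move, $a=e^{-\omega_v\epsilon}$, and $\phi(x)=1-\prod_w(1-xz_w)$. The function $\phi$ is concave on $[0,1]$ and $\phi(0)=0$, so $a\phi(1)\le\phi(a)$. Since $a\le e^{-\omega_w\epsilon}$ for every child, the move does not increase the probability that $v$ is good. Cells at level $s$ are good independently of each other and of the hits at earlier levels, and $Q^{(\ell)}$ is non-decreasing in each of these probabilities. The claim follows.
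\end{proof}

\subsection{Proof of Lemma \ref{maximal}}\label{pmaximal}

\begin{proof}
Call a day $t$ \emph{exceptional} if \eqref{exceptional} holds. For such a day let $I_t=\{t,\dots,t+s-1\}$, with the least possible $s$. By minimality the last day of $I_t$ has a positive dose, so $I_t\subseteq\{1,\dots,N\}$. In particular we may assume $\tau\le N$. For $0\le\ell\le N$ and $A\subseteq\{1,\dots,N\}$, define
\[
G(\ell)=\sum_{x=\tau}^{\tau+\ell-1}h(\bar c_x),\qquad F(A)=\sum_{t\in A}h(c_t)-G(|A|).
\]
Only indices $x\le2N-1$ occur in $G$, and for these $\bar c_x=\hat c_x$. Thus $F(I_t)>0$, while $F(P)\le0$ for every proper initial segment $P$ of $I_t$, including the empty one.

\emph{Step 1: $F$ is positive on every non-empty union of the intervals $I_t$.} The increments of $G$ are non-increasing, so
\[
F(A\cup I)\ge F(A)+F(I)-F(A\cap I).
\]
Add the intervals in increasing order of their first days. The union $A$ of the earlier intervals meets the next interval $I$ in an initial segment of $I$. If that segment is all of $I$, the union is unchanged. Otherwise $F(A\cap I)\le0$, and $F$ increases.

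\emph{Step 2: a lower bound on the dose.} Suppose that there are $\tau$ exceptional days $t_1>\dots>t_\tau$. Put $A_0=\emptyset$ and $A_i=I_{t_1}\cup\dots\cup I_{t_i}$. Since $t_i\notin A_{i-1}$, the integers $x_i=\tau-1+|A_i|$ are strictly increasing, with $x_0=\tau-1$. For $1\le i\le\tau$ let
\[
y_i=\bar c_{x_i},\qquad\Delta_i=\sum_{t\in A_i\setminus A_{i-1}}\big(h(c_t)-h(y_i)\big).
\]
As $\bar c$ is non-increasing, $G(|A_i|)\ge\sum_{j\le i}(x_j-x_{j-1})h(y_j)$. Step 1 therefore gives
\[
\Delta_1+\dots+\Delta_i\ge F(A_i)>0\qquad(1\le i\le\tau).
\]
In the definition of $\Delta_i$, replace $h(y)$ by $\tilde h(y)=h(y)+\epsilon y$, with $\epsilon>0$ so small that these partial sums stay positive. Let $\sigma_i$ be the right derivative of $\tilde h$ at $y_i$. Since $y_1\ge\dots\ge y_\tau>0$, we have $0<\sigma_1\le\dots\le\sigma_\tau<\infty$. Concavity gives $c_t-y_i\ge(\tilde h(c_t)-\tilde h(y_i))/\sigma_i$. Summation by parts then yields
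\[
\sum_{i=1}^\tau\ \sum_{t\in A_i\setminus A_{i-1}}(c_t-y_i)\ge\sum_{i=1}^\tau\frac{\Delta_i}{\sigma_i}>0.
\]
Put $S_i=\sum_{j=i+1}^\tau(x_j-x_{j-1})\bar c_{x_j}$. We have shown that
\begin{equation}\label{toolittle}
C\ge\sum_{t\in A_\tau}c_t>S_0.
\end{equation}

\emph{Step 3: $S_0\ge C$.} Let $W(x,p)=\bar c_{x+1}+\dots+\bar c_{x+p}$. For $0\le p\le x+1$, monotonicity and \eqref{halving} give
\begin{equation}\label{shift}
W(x+1,p+1)-W(x,p)=\bar c_{x+p+1}+\bar c_{x+p+2}-\bar c_{x+1}\ge\bar c_{2x+2}+\bar c_{2x+3}-\bar c_{x+1}\ge0.
\end{equation}
We show by downward induction that $S_i\ge W(x_i,\tau-i)$. Both sides vanish for $i=\tau$. Assume the bound for some $i\ge1$, and let $\ell=x_i-x_{i-1}\ge1$. Then
\begin{equation}\label{chain}
S_{i-1}\ge\ell\,\bar c_{x_i}+W(x_i,\tau-i)\ge W(x_i-1,\tau-i+\ell)\ge W(x_{i-1},\tau-i+1).
\end{equation}
The second inequality holds because $\bar c$ is non-increasing. The third is \eqref{shift} applied $\ell-1$ times, which is allowed since $\tau-i+1\le x_{i-1}+1$.

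For $i=1$, the first two inequalities in \eqref{chain} give
\[
S_0\ge W(x_1-1,x_1)=\bar c_{x_1}+\dots+\bar c_{2x_1-1}.
\]
Since $F(A_1)>0$ and $c_t\le c_{\max}$, we must have $\bar c_{x_1}<c_{\max}$, so $x_1\ge2L$. By \eqref{window}, $S_0\ge C$. This contradicts \eqref{toolittle}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pmain}

\begin{proof}
Part (a) follows from $\kappa\preceq\hat\kappa$.

For (b), compare the sums term by term. For $t\le N$, the taper gives at least $\bar c_N+\dots+\bar c_{2N-1}=C$ from day $t$ onwards, and the competitor gives at most $C$. For $t>N$ the competitor gives nothing. Together with (a), this proves (b).

For the remaining parts, fix a site and write $q_t=q_{i,t}(c)$ and $\hat q_t=q_{i,t}(\hat c)$. If \eqref{exceptional} fails for day $t$, then Lemma \ref{early} gives $q_t\ge\hat q_\tau$. By Lemma \ref{maximal}, at most $\tau-1$ of the numbers $q_t$ are therefore smaller than $\hat q_\tau$. So, for $\tau\le s$, the $\tau$th smallest of $q_1,\dots,q_s$ is at least $\hat q_\tau$. Summing over $\tau\le s$, and using that $c$ vanishes after day $N$, we obtain
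\begin{equation}\label{qorder}
\hat q\preceq q,\qquad\text{and}\qquad\hat q_t\le q_t\quad(t>N).
\end{equation}
The case $\tau=t=1$ of the same argument covers the lesions present at diagnosis.

(c) By \eqref{shrink}, $\hat X_1^\xi\ge\dots\ge\hat X_N^\xi$. Apply \eqref{abel} to the days $t\le\min\{H,N\}$, and compare later days term by term. With (a), this gives
\[
\sum_{t\le H}\hat X_t^\xi\hat q_t\le\sum_{t\le H}\hat X_t^\xi q_t\le\sum_{t\le H}X_t^\xi q_t.
\]
The last assertion of (c) follows by independence.

(d) The lesions present at diagnosis contribute an independent factor, which we have already compared. Each primary cell present on day $t$ founds a Poisson number of established lesions with mean $a_t=\nu\sum_ip_iq_{i,t}(c)$. The remaining factor in the probability of cure is therefore
\[
\Phi(\kappa,a)=\mathbb E_\kappa\Big[\mathbf 1_{\mathcal E}\exp\Big(-\sum_ta_tX_t\Big)\Big],
\]
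where $\mathcal E$ is the event that the primary tumor dies out. We prove that
\[
\Phi(\kappa,a)\le\Phi(\hat\kappa,a)\le\Phi(\hat\kappa,\hat a).
\]

For the first inequality, take the untreated genealogy of the primary tumor and give every cell sensitivity $1$. For each cell at level $t$, independently with probability $1-e^{-a_t}$, add a sibling (a new root if $t=1$) that starts an infinite line of cells of sensitivity $0$. This line is retained exactly when the original cell is present before treatment on day $t$. The enlarged forest is a general lesion whose law does not depend on $\kappa$, and $Q(\kappa)=1-\Phi(\kappa,a)$. Lemmas \ref{cost} and \ref{early} give the first inequality.

For the second, we may assume $\Phi(\hat\kappa,a)>0$. Let $\tilde{\mathbb P}$ have density $\mathbf 1_{\mathcal E}\exp(-\sum_ta_tX_t)/\Phi(\hat\kappa,a)$ with respect to the law of the primary tumor under $\hat\kappa$. Let
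\[
z_{t+1}=\mathbb E_{\hat\kappa}\Big[\mathbf 1_{\mathcal E}\exp\Big(-\sum_{s>t}a_sX_s\Big)\,\Big|\,X_{t+1}=1\Big]\in[0,1],
\]
meaning the expectation for the process started from one cell on day $t+1$. By the branching property, the conditional law of $X_{t+1}$ given $X_1,\dots,X_t$ under $\tilde{\mathbb P}$ is the original conditional law reweighted by $z_{t+1}^{X_{t+1}}$. This weight is a non-increasing function of $X_{t+1}$, so its covariance with $X_{t+1}$ is not positive, and reweighting cannot raise the mean. By \eqref{shrink},
\[
\tilde{\mathbb E}X_{t+1}\le r_te^{-\hat\kappa_t}\,\tilde{\mathbb E}X_t\le\tilde{\mathbb E}X_t\qquad(t<N).
\]
By \eqref{qorder}, $\hat a\preceq a$ and $\hat a_t\le a_t$ for $t>N$. Jensen's inequality and \eqref{abel} now give
\[
\frac{\Phi(\hat\kappa,\hat a)}{\Phi(\hat\kappa,a)}\ge\tilde{\mathbb E}\exp\Big(\sum_{t\le N}(a_t-\hat a_t)X_t\Big)\ge\exp\Big(\sum_{t\le N}(a_t-\hat a_t)\,\tilde{\mathbb E}X_t\Big)\ge1.\qedhere
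\]
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{plower}

\begin{proof}
Write $\|c\|$ for the total dose of a schedule. In (a)--(c) we may assume $\|c'\|<\infty$. For $\tau\le N-L+1$, let $c^{(\tau)}$ be the feasible schedule that gives $c_{\max}$ on days $\tau,\dots,\tau+L-1$.

(a) Let $s=\tau+L-1$ and $h(c)=c$. Consider a lesion that is a single infinite line of cells, with sensitivity $\omega$ on the first $s$ levels and $0$ afterwards. Then
\begin{equation}\label{line}
q_t(c)=\exp\big(-\omega(c_t+\dots+c_{t+s-1})\big),
\end{equation}
and $q_t(c^{(\tau)})=e^{-\omega C}$ for all $t\le\tau$. So \eqref{universal} implies $q_\tau(c')\le\tau e^{-\omega C}$. Letting $\omega\to\infty$, we find that $c'$ gives at least $C$ on days $\tau,\dots,2\tau+L-2$. The values $\tau=(2^j-1)L+1$, with $j\ge0$ and $2^jL\le N$, give $1+\lfloor\log_2(N/L)\rfloor$ disjoint such intervals.

(b) Take birth--death lesions with $v=0$, $h(c)=\omega c$ and $u=\mu=\omega m$, where $m>0$. Put
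\[
V_t(c,m)=\max_{s=0,1,\dots}\big(c_t+\dots+c_{t+s-1}-ms\big)\ge0.
\]
Then
\begin{equation}\label{twosided}
e^{\omega V_t(c,m)}\le\frac1{q_t(c)}\le(1+\omega\|c\|)\,e^{\omega V_t(c,m)}.
\end{equation}
For the lower bound, restrict the integral in \eqref{kendall} to $x\ge s$, where $s$ is a maximizer, and use $K(x)\ge K(s)$. For the upper bound, the range $x\le\|c\|/m$ contributes at most $\omega\|c\|e^{\omega V_t}$, and the rest contributes at most $1$. Also,
\begin{equation}\label{block}
V_t(c^{(\tau)},m)\ge C-m(\tau+L-1)\qquad(t\le\tau).
\end{equation}
Combining \eqref{universal}, \eqref{twosided} and \eqref{block}, and letting $\omega\to\infty$, gives $V_\tau(c',m)\ge C-m(\tau+L-1)$ for all $m>0$.

For integers $x\ge L$, let $Y(x)=c'_1+\dots+c'_{x-L}$. With $x=\tau+L-1$, the last inequality implies
\[
\sup_{y\ge L}\big(Y(y)-my\big)+2mx\ge Y(x)+C.
\]
Let $Z$ be the least concave majorant of $Y$ on $[L,\infty)$. Since $Y$ is bounded and non-decreasing, the infimum of the left-hand side over $m>0$ is $Z(2x)$. Thus
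\begin{equation}\label{envelope}
Z(2x)\ge Y(x)+C\qquad(x=L,\dots,N).
\end{equation}

We claim that $Z(2x)-Z(x)\ge C$ for all integers $x\ge L$ with $2x\le N+1$. At a contact point, that is, an integer where $Z=Y$, this is \eqref{envelope}. The point $L$ is a contact point. Any other $x$ that is not one lies in an interval $(x_1,x_2)$ on which $Z$ is affine, where $x_1$ is a contact point and $x_2$ is a contact point or $\infty$. If $x_2\le N$, then $z\mapsto Z(2z)-Z(z)$ is concave on $[x_1,x_2]$ and at least $C$ at both ends. If $x_2\ge N+1\ge2x$, then on $[x_1,x]$ this function equals $z$ times the slope of $Z$, so it is non-decreasing there, and it is at least $C$ at $x_1$. The claim holds in both cases. Hence $\|c'\|\ge Z(2^jL)\ge jC$ whenever $2^jL\le N+1$.

(c) Let $n=N-L+1$ and $C^*=C\ln((N+1)/L)$. Since $\sum_{x=L}^N1/x>\ln((N+1)/L)$, there is $\eta\in(0,1)$ such that the numbers
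\[
m_\tau=\frac{(1-\eta)C}{\tau+L-1},\qquad\tau=1,\dots,n,
\]
sum to $C^*$. For a large $\lambda$, give site $\tau$ the lesions of part (b) with $m=m_\tau$ and $\omega=\lambda^2$. There are no lesions at diagnosis. Take equal radiation fractions, $\beta=\theta=\psi=0$, $r_t=1$ for $t<N$, and $r_N=0$. Choose $\alpha$ so that $X_t^\xi$ is proportional to $e^{-\lambda t}$ for $t\le N$. Then choose $\nu$ and the $p_\tau$ so that $\nu p_\tau X_t^\xi=e^{\lambda(\tau-t+1/2)}$.

Under $c^{(\tau)}$, split the days into $t\le\tau$ and $t>\tau$. By \eqref{twosided} and \eqref{block},
\[
\Lambda_\tau(\infty)\le Ne^{\lambda N-\lambda^2\eta C}+Ne^{-\lambda/2},
\]
which tends to $0$ as $\lambda\to\infty$.

Now let $\|c'\|\le C^*$, and suppose that $V_\tau(c',m_\tau)>0$ for every $\tau\le n$. Then each day $\tau\le n$ begins an interval with average dose above $m_\tau$. Lay such intervals end to end from day $1$ until day $n$ is covered. Since $m_\tau$ decreases, their total dose exceeds $\sum_\tau m_\tau=C^*$, a contradiction. So $V_\tau(c',m_\tau)=0$ for some $\tau$. By \eqref{twosided}, the lesions founded at site $\tau$ on day $\tau$ alone give
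\[
\Lambda_\tau(\infty)\ge\frac{e^{\lambda/2}}{1+\lambda^2C^*}.
\]
This bound does not depend on $c'$ and tends to $\infty$. Site $\tau$ is free of established lesions with probability $e^{-\Lambda_\tau(\infty)}$, so both assertions hold for large $\lambda$.

(d) Let $d'$ be the radiation schedule of such a regimen. Take $\alpha>0$, $\beta=\theta=\psi=0$ and $r_t=1$. Comparison with $s\le N$ initial fractions of size $\delta(s)$ gives $d'_1+\dots+d'_s\ge D(s)$. So $\hat d\preceq d'$, and \eqref{bedorder} applies to every organ.
\end{proof}

\subsection{Proof of Proposition \ref{shape}}\label{pshape}

\begin{proof}
(a) Use the lesion \eqref{line} with $s=1$, and the competitor that gives $y=\min\{c_{\max},C/t\}$ on each of days $1,\dots,t$. Then \eqref{universal} gives $e^{-\omega c'_t}\le te^{-\omega y}$ for all $\omega$, so $c'_t\ge y$. The definition of $\bar c$ gives $\hat c_t\le c_{\max}$ and $\hat c_t<2C/t$, so $y>\hat c_t/2$.

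(b) Fix $t\le N$, let $\alpha=\beta=\theta=\psi=0$, and let the competitor give $c_{\max}$ on day $t$ only. If \eqref{shrink} is dropped, take $X_s=1$ for $s<t$, $X_t=A$, and $X_s=0$ for $s>t$, with the lesion of part (a). Letting $A\to\infty$ forces $c'_t\ge c_{\max}$. If sensitivity may increase, remove the primary tumor after day $1$, and take a single line of cells that is sensitive only at level $t$. Then $q_1(c)=e^{-\omega c_t}$, and again $c'_t\ge c_{\max}$.
\end{proof}

\end{document}
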